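\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The optimal convergence radius of the damped Gauss-Newton method: overdetermined systems differ from square ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a majorant condition, the Gauss-Newton method for injective-overdetermined systems has the same optimal convergence radius as the Newton method for square systems. We show that this coincidence disappears under damping. For a class of majorant functions that includes the Lipschitz and H\"older cases, the sets of all possible Newton and Gauss-Newton iterates from a given point are determined up to closure. The second set is the union of the discs whose diameters join the solution to the points of the first. This gives the optimal radius for every step size $\lambda\in(0,1]$. It equals the radius of the damped Newton method if $\lambda\geq 2-\sqrt2$, and it is strictly smaller if $\lambda\leq 1/2$. Under a Lipschitz condition with constant $K$, damping raises the classical radius $2/(3K)$ towards $1/K$ for square systems, but only towards about $0.933/K$ for overdetermined ones.
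\end{abstract}

\noindent{\bf Keywords:} Damped Gauss-Newton method; Injective-overdetermined systems of equations; Majorant condition; Optimal convergence radius.

\section{Introduction}
Let $F$ be a continuously differentiable function from an open subset $\Omega$ of a Hilbert space $\X$ into a Hilbert space $\Y$, and let $x_*$ be a solution of
\begin{equation}\label{eq:sys}
F(x)=0.
\end{equation}
We call this system injective-overdetermined if $F'(x_*)$ is injective with closed image, and square if $F'(x_*)$ is invertible. The {\it damped Gauss-Newton method} for \eqref{eq:sys}, with step sizes $\lambda_k\in(0,1]$, is
\begin{equation}\label{eq:dgn}
x_{k+1}=x_k+\lambda_kS_F(x_k),\qquad S_F(x):=-F'(x)^\dagger F(x),\qquad k=0,1,\ldots,
\end{equation}
where $\dagger$ stands for the Moore-Penrose inverse. For square systems it is the damped Newton method.

The local theory for $\lambda_k\equiv1$ is well developed. The optimal convergence radius of the Newton method was found under a Lipschitz condition in \cite{TW}, under a generalized Lipschitz condition in \cite{W00}, and under a majorant condition in \cite{F11}. For the Gauss-Newton method see \cite{DS,FGO11,LZJ}. Gon\c calves \cite{G13} proved that the radius of \cite{F11} remains valid for all injective-overdetermined systems, even if the derivative of the majorant function is not convex. In his proof of optimality, the extremal system is one equation in one unknown. So the additional equations leave no trace in the worst case.

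This raises a question. Can an overdetermined system send the next iterate to a point that no square system with the same majorant function can reach, and does this affect the convergence radius once the step is damped?

The available estimates do not decide this, since they bound only the distance from the new iterate to $x_*$. For instance, the theorem on inexact Gauss-Newton like methods in \cite{Ginex}, which extends \cite{FGO12} in the zero-residual case, covers constant step sizes $\lambda>1/2$, but it returns the undamped radius. Analyses based on the decrease of $\|F\|$, such as \cite{PT,YG}, deal with step-size rules and complexity under other hypotheses. The works closest in spirit to ours concern the exact worst case of the damped Newton method in minimization. Hildebrand \cite{H20} treats self-concordant functions by optimal control, and finds that one-dimensional extremals are optimal only up to a critical curve. Rubbens et al.\ \cite{RBHG} compute worst cases for univariate functions.

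We answer both parts of the question affirmatively. The possible Newton iterates fill an explicit oval, and the possible Gauss-Newton iterates fill the {\it flower} of this oval, in the terminology of \cite{MMR}. From this we obtain the optimal radius of \eqref{eq:dgn} for each step size, for square and for overdetermined systems. As the step size tends to $0$, the first radius tends to the radius up to which the majorant condition guarantees that $F'$ is injective. The second stays strictly below it, already for three equations in two unknowns. We also show that a simple step-size rule converges from any ball smaller than this limiting one, with the superlinear rate of the undamped method.

Section~\ref{sec:not} fixes the notation. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:pre} contains the planar geometry, the location of the iterates and the extremal systems, and convergence is proved in Section~\ref{sec:seq}. Special cases are treated in Section~\ref{sec:special}, and Section~\ref{sec:final} records what remains open.

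\subsection{Notation and auxiliary results}\label{sec:not}
All Hilbert spaces are real. A complex space may be regarded as a real one without changing \eqref{eq:dgn}. We write $B(x,\delta)$ for the open ball with center $x$ and radius $\delta$. If $A$ is injective with closed image, then $y=A^\dagger b$ is the only vector for which $Ay-b$ is orthogonal to the image of $A$. The full Gauss-Newton iterate is $G_F(x):=x+S_F(x)$.

We identify $\R^2$ with $\C$ and $\R^3$ with $\C\times\R$. The closed disc with diameter $[0,z]$ is
$$
D(z):=\{w\in\C:\ |w|^2\leq\re(z\bar w)\}.
$$
For $x,y\in\X$ with $x\neq0$, let $\zeta(x,y):=\|y\|e^{i\theta}$, where $\theta\in[0,\pi]$ is the angle between $x$ and $y$, and $\zeta(x,0):=0$. Then
\begin{equation}\label{eq:zeta}
\|(1-\lambda)x+\lambda y\|=\big|(1-\lambda)\|x\|+\lambda\,\zeta(x,y)\big|,\qquad\lambda\in\R.
\end{equation}

\begin{lemma}\label{lem:RN}
Let $\omega:[0,t]\to\R$ be continuous and strictly increasing, and let $\varphi$ map $[0,t]$ into a Hilbert space, with $\|\varphi(s')-\varphi(s)\|\leq C|\omega(s')-\omega(s)|$. Then $\varphi$ has a density $\dot\varphi$, unique $d\omega$-almost everywhere, such that $\|\dot\varphi\|\leq C$ and
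$$
\varphi(s)=\varphi(0)+\int_0^s\dot\varphi\,d\omega,\qquad t\varphi(t)-\int_0^t\varphi(s)\,ds=\int_0^ts\,\dot\varphi(s)\,d\omega(s).
$$
\end{lemma}
\begin{proof}
The curve $\varphi\circ\omega^{-1}$ is $C$-Lipschitz. It is the integral of its derivative, because Hilbert spaces have the Radon-Nikodym property \cite{DU}. This gives the first identity, and the second follows from Fubini's theorem.
\end{proof}

\section{Local analysis for the damped Gauss-Newton method}\label{sec:main}
We work in the setting of \cite{G13}. Suppose that $F(x_*)=0$ and that $F'(x_*)$ is injective with closed image. Let $R>0$, $\beta:=\|F'(x_*)^\dagger\|$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. We assume that
\begin{equation}\label{eq:maj}
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\leq f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$, where $f:[0,R)\to\R$ is continuously differentiable and
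\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing and vanishes at some $\nu\in(0,R)$.
\end{itemize}
The zero of $f'$ is not required in \cite{G13}; we assume it so that all the radii below are roots of equations. For the construction of extremal systems, and only there, we also use
\begin{itemize}
\item[{\bf h3)}] $f'(t)=-1+\int_0^tL(s)\,ds$, where $s\mapsto sL(s)$ is positive and nondecreasing on $(0,R)$.
\end{itemize}
This holds if $f'$ is convex, and also in the H\"older case. A {\it model} is a $C^\infty$ function $F:\R^2\to\R^2$ or $F:\R^2\to\R^3$ such that $F(0)=0$, $F'(0)$ is an isometry, and \eqref{eq:maj} holds with $x_*=0$, $\beta=1$ and $\kappa=R$.

For $t\in(0,\nu)$ define the planar sets
$$
N_t:=\Big\{z\in\C:\ |z|\leq\int_0^t|z-s|\,df'(s)\Big\},\qquad P_t:=\bigcup_{z\in N_t}D(z).
$$

\begin{theorem}\label{th:sets}
Let $0<t:=\|x-x_*\|<\min\{\kappa,\nu\}$. Then $F'(x)$ is injective with closed image, and
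$$
w:=\zeta\big(x-x_*,\,G_F(x)-x_*\big)\in P_t.
$$
If the system is square, then $w\in N_t$.

Conversely, suppose that {\bf h3} holds and let $t\in(0,\nu)$. Then the points $G_F(t)\in\C$ form a dense subset of $N_t$ as $F$ ranges over the models $\R^2\to\R^2$, and a dense subset of $P_t$ as $F$ ranges over the models $\R^2\to\R^3$.
\end{theorem}

For $\lambda\in[0,1]$, $t\in(0,\nu]$ and $v\in\C$, put
$$
\phi_t(v):=\int_0^t\Big|1-\frac{s}{t}\,v\Big|\,df'(s),\qquad v_\lambda(\theta):=\frac{1+(1-\lambda)\cos\theta}{2-\lambda}\,e^{i\theta},
$$
$$
\psi_\lambda(t):=\max_{\theta}\phi_t(v_\lambda(\theta)),\qquad\bar\psi_\lambda(t):=\phi_t(v_\lambda(\pi)).
$$
Let $\rho_\lambda$ and $\bar\rho_\lambda$ be the smallest roots in $(0,\nu]$ of $\psi_\lambda(t)=1$ and of $\bar\psi_\lambda(t)=1$, respectively. Since $\int_0^ts\,df'(s)=tf'(t)-f(t)$, the second equation is equivalent to
\begin{equation}\label{eq:rhobar}
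2tf'(t)=\lambda f(t).
\end{equation}

\begin{theorem}\label{th:main}
The radii $\rho_\lambda\leq\bar\rho_\lambda$ are well defined and have the following properties.
\begin{itemize}
\item[i)] Let $0<\lambda_k\leq\lambda\leq1$ and $\sum_k\lambda_k=\infty$. If $x_0\in B(x_*,\min\{\kappa,\rho_\lambda\})$, then the sequence \eqref{eq:dgn} is well defined and $\|x_k-x_*\|$ decreases to $0$. If the system is square, or if $\dim\X=1$, the same holds with $\bar\rho_\lambda$ in place of $\rho_\lambda$.
\item[ii)] Let $0<\lambda\leq1$. There is a scalar equation satisfying \eqref{eq:maj} for which \eqref{eq:dgn}, with $\lambda_k\equiv\lambda$, cycles at distance $\bar\rho_\lambda$ from $x_*$. If {\bf h3} holds, then for every $t\in(\rho_\lambda,\nu)$ there are a model $F:\R^2\to\R^3$ and a point $x_0$ such that
$$
\|x_0\|<t<\|x_0+\lambda S_F(x_0)\|.
$$
Hence $\bar\rho_\lambda$, and under {\bf h3} also $\rho_\lambda$, cannot be replaced in i) by a larger number.
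\item[iii)] We have
$$
\rho_\lambda=\bar\rho_\lambda\quad\text{if }\ 2-\sqrt2\leq\lambda\leq1,\qquad\qquad\rho_\lambda<\bar\rho_\lambda\quad\text{if }\ 0\leq\lambda\leq1/2.
$$
Both radii are nonincreasing in $\lambda$. As $\lambda\to0$, $\bar\rho_\lambda\to\bar\rho_0=\nu$, whereas $\rho_\lambda\to\rho_0$ with $\sqrt3/2-1<f'(\rho_0)<0$.
\item[iv)] If $0<\|x-x_*\|<\min\{\kappa,\rho_0\}$, then $\langle S_F(x),x-x_*\rangle<0$. If {\bf h3} holds, then for every $t\in(\rho_0,\nu)$ there are a model $F:\R^2\to\R^3$ and a point $x$ with $\|x\|=t$ and $\langle S_F(x),x\rangle>0$. At such a point, every positive step size increases the distance to the solution.
\end{itemize}
\end{theorem}

The system in ii), restricted to $\Omega=B(0,t)$, satisfies all our assumptions, and its first iterate leaves $\Omega$. One can also alter $F$ near that iterate, away from the ball, so that the iterate becomes a second zero. The next theorem shows that the gap between square and overdetermined systems persists when \eqref{eq:maj} is required on the whole of $B(x_*,R)$. Let
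$$
\hat\psi_\lambda(t):=\max_\theta\Big|\int_0^t\Big(1-\frac st\,v_\lambda(\theta)\Big)df'(s)\Big|.
$$

\begin{theorem}\label{th:cycle}
Suppose that {\bf h3} holds, $0<\lambda\leq1$, $0<t<\nu$ and $\hat\psi_\lambda(t)>1$. Then there is a model $F:\R^2\to\R^3$ for which \eqref{eq:dgn}, with $\lambda_k\equiv\lambda$, has a periodic orbit on the circle $\|x\|=t$. If $\lambda\leq1/2$, this applies to some $t<\bar\rho_\lambda$. Moreover, there is a single $t<\nu$ to which it applies for all $\lambda\in(0,1]$.
\end{theorem}

\begin{remark}
The number $\rho_1=\bar\rho_1$ is the radius of \cite{F11,G13}. For square systems, i) and iii) show that the Newton direction points into the ball as long as $\|x-x_*\|<\min\{\kappa,\nu\}$. For holomorphic functions of one variable and $f'(t)=t-1$, this is the theorem of Obradovi\'c \cite{O97} that $|F''|\leq1$ implies the starlikeness of a normalized function in the unit disc. By iv), it has no overdetermined counterpart with the same radius.
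\end{remark}

\begin{example}
The behavior in iv) occurs for quadratic systems. Let
$$
H(\xi,\eta):=\big(3\xi-\xi^2+\eta^2+2\xi\eta,\ \ 2\eta-\xi^2+\eta^2-2\xi\eta,\ \ \sqrt5\,\eta\big).
$$
Here $x_*=0$, $\beta=1/3$ and $\|H'(x)-H'(y)\|=2\sqrt2\,\|x-y\|$ for all $x,y$. So we may take $f'(t)=2\sqrt2\,t/3-1$, and $\nu=3/(2\sqrt2)>1$. At the unit vector $x=(3,-4)/5$, with $d=(6,4)/5$, we have
$$
H'(x)=\begin{pmatrix}1/5&-2/5\\2/5&-4/5\\0&\sqrt5\end{pmatrix},\qquad H(x)+H'(x)d=\frac{13}{25}\begin{pmatrix}2\\-1\\0\end{pmatrix}.
$$
The last vector is orthogonal to both columns of $H'(x)$. Hence $S_H(x)=d$, and $\langle d,x\rangle=2/25>0$.
\end{example}

In the rest of this section, \eqref{eq:maj}, {\bf h1} and {\bf h2} are in force, and we write
$$
\omega(t):=f'(t)+1,\qquad a:=\lambda/(2-\lambda).
$$
Thus $df'$ has mass $\omega(t)$ on $[0,t]$, and $\omega(t)<1$ for $t<\nu$.

\subsection{Preliminary results}\label{sec:pre}
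We first study the objects that depend only on $f$. We then locate the iterates of $F$, and finally construct the extremal systems.

\subsubsection{The planar sets and the radii}
Let $t\in(0,\nu)$. The function $\phi_t$ is convex and $\phi_t(0)=\omega(t)<1$. Therefore
\begin{equation}\label{eq:ray}
\phi_t(v)\geq1\quad\Longrightarrow\quad\phi_t(cv)\geq\phi_t(v)\ \text{ for all }c\geq1.
\end{equation}
We have $0\in N_t$, and a point $z\neq0$ lies in $N_t$ if and only if $\phi_t(t/z)\geq1$. By \eqref{eq:ray}, $N_t$ is star-shaped with respect to $0$. Also, $z\in N_t$ implies $|z|\leq\omega(t)|z|+tf'(t)-f(t)$, so that
\begin{equation}\label{eq:size}
|w|\leq\frac{f(t)}{f'(t)}-t\leq\frac{t\,\omega(t)}{1-\omega(t)},\qquad w\in P_t.
\end{equation}
Combined with Theorem~\ref{th:sets}, this is the one-step estimate of \cite{G13}. Define
$$
\Lambda(z):=|z|+(1-\lambda)\re z-(2-\lambda)t.
$$
For $\lambda>0$, the set $\{\Lambda=0\}$ is an ellipse with a focus at $0$. The next proposition is a form of the classical fact that the pedal curve of an ellipse with respect to a focus is a circle.

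\begin{proposition}\label{pr:pedal}
If $0<\lambda\leq1$, then $\max_{w\in D(z)}|(1-\lambda)t+\lambda w|-t$ is negative, zero or positive together with $\Lambda(z)$. If $\lambda=0$, then $\max_{w\in D(z)}\re w-t=\Lambda(z)/2$.
\end{proposition}
\begin{proof}
The disc $D(z)$ has center $z/2$ and radius $|z|/2$. This gives the second statement, and shows that the first maximum is $|(1-\lambda)t+\lambda z/2|+\lambda|z|/2$. Expanding the squares, we find
$$
|(1-\lambda)t+\lambda z/2|^2-(t-\lambda|z|/2)^2=\lambda t\,\Lambda(z).
$$
This settles the case $\Lambda(z)>0$. If $\Lambda(z)\leq0$, then $\lambda|z|\leq|z|+(1-\lambda)\re z<2t$. So $t-\lambda|z|/2>0$, and the identity settles this case too.
\end{proof}

\begin{proposition}\label{pr:inside}
Let $t\in(0,\nu)$ and $\lambda\in[0,1]$.
\begin{itemize}
\item[i)] If $\psi_\lambda(t)<1$, then $\Lambda<0$ on $N_t$. If $\psi_\lambda(t)>1$, then $\Lambda(z)>0$ for some $z\in N_t$.
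\item[ii)] If $\lambda>0$ and $\bar\psi_\lambda(t)<1$, then $|(1-\lambda)t+\lambda w|<t$ for all $w\in N_t\cup(P_t\cap\R)$.
\end{itemize}
\end{proposition}
\begin{proof}
i) Clearly $\Lambda(0)<0$. For $z=|z|e^{-i\theta}\neq0$ we have $v_\lambda(\theta)=c\,t/z$, with $c=1+\Lambda(z)/((2-\lambda)t)$. So, if $z\in N_t$ and $\Lambda(z)\geq0$, then \eqref{eq:ray} gives $\psi_\lambda(t)\geq1$. If $\phi_t(v_\lambda(\theta))>1$, then $v_\lambda(\theta)\neq0$ and $\phi_t(v_\lambda(\theta)/c)>1$ for some $c>1$. The point $z=c\,t/v_\lambda(\theta)$ then lies in $N_t$ and has $\Lambda(z)>0$.

ii) The inequality describes the open disc $U$ with diameter $(-t/a,t)$, which contains $0$. If $z\notin U$, then $v=t/z$ lies in the closed disc with diameter $[-a,1]$, and so $|1-v|\leq1+a$. Hence, for $\sigma\in[0,1]$,
$$
|1-\sigma v|\leq1-\sigma+\sigma|1-v|\leq1+a\sigma.
$$
Since $v_\lambda(\pi)=-a$, we get $\phi_t(v)\leq\bar\psi_\lambda(t)<1$, that is, $z\notin N_t$. Thus $N_t\subset U$. For $z\in U$, the real points of $D(z)$ lie between $0$ and $\re z$, hence in $U$.
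\end{proof}

\begin{proposition}\label{pr:radii}
The radii are well defined, $\rho_\lambda\leq\bar\rho_\lambda$, $\psi_\lambda<1$ on $(0,\rho_\lambda)$ and $\bar\psi_\lambda<1$ on $(0,\bar\rho_\lambda)$. Item iii) of Theorem~\ref{th:main} holds. Under {\bf h3}, $\psi_\lambda$ is strictly increasing.
\end{proposition}
\begin{proof}
The functions $\psi_\lambda$ and $\bar\psi_\lambda$ are continuous, and $\omega\leq\bar\psi_\lambda\leq\psi_\lambda\leq2\omega$. As $\omega(0)=0$ and $\omega(\nu)=1$, the first sentence follows.

Write $c=\cos\theta$ and $q=|v_\lambda(\theta)|$, so that $q$ is an affine function of $c$ with slope $q'=(1-\lambda)/(2-\lambda)\in[0,1/2]$. For $\sigma\in[0,1]$ let
$$
k_\sigma(c):=|1-\sigma v_\lambda(\theta)|=\big(1-2\sigma cq+\sigma^2q^2\big)^{1/2}.
$$
The coefficient of $c^2$ in $k_\sigma^2$ is $\sigma q'(\sigma q'-2)\leq0$. Hence $k_\sigma$ is concave on $[-1,1]$. At $c=-1$ we have $q=a$, $k_\sigma=1+a\sigma$ and
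\begin{equation}\label{eq:der}
k_\sigma'(-1)=\frac{\sigma}{2-\lambda}\Big(1-\lambda-\frac{\lambda}{1+a\sigma}\Big).
\end{equation}
Since $k_\sigma\geq1$ for $c\leq0$, we may differentiate $\int_0^tk_{s/t}(c)\,df'(s)$ under the integral sign at $c=-1$. By concavity,
\begin{equation}\label{eq:crit}
\psi_\lambda(t)=\bar\psi_\lambda(t)\quad\Longleftrightarrow\quad\int_0^tk_{s/t}'(-1)\,df'(s)\leq0.
\end{equation}
The bracket in \eqref{eq:der} is largest at $\sigma=1$, where it equals $(\lambda^2-4\lambda+2)/2$. This is nonpositive for $2-\sqrt2\leq\lambda\leq1$, and then $\psi_\lambda=\bar\psi_\lambda$. If $\lambda\leq1/2$, the bracket is positive for all $\sigma\in(0,1]$. Then $\psi_\lambda(\bar\rho_\lambda)>1$, and so $\rho_\lambda<\bar\rho_\lambda$.

Next, $q=\cos^2(\theta/2)+a\sin^2(\theta/2)$ is nondecreasing in $\lambda$. By \eqref{eq:ray}, both radii are nonincreasing in $\lambda$. The same formula gives $|\psi_\lambda-\psi_0|\leq a$ and $|\bar\psi_\lambda-\bar\psi_0|\leq a$, and the two limits follow. Since $\bar\psi_0=\omega$, we have $\rho_0<\bar\rho_0=\nu$. For $\lambda=0$ we have $c=2q-1$, and therefore
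\begin{equation}\label{eq:k0}
k_\sigma^2=1+2\sigma q-\sigma(4-\sigma)q^2\leq\frac4{4-\sigma}.
\end{equation}
Hence $1=\psi_0(\rho_0)<2\omega(\rho_0)/\sqrt3$, which completes iii).

Under {\bf h3}, $\phi_t(v)=\int_0^1|1-\sigma v|\,tL(t\sigma)\,d\sigma$. The weight $tL(t\sigma)$ is nondecreasing in $t$, and its integral $\omega(t)$ is strictly increasing. As $|1-\sigma v|$ vanishes for at most one $\sigma$, $\phi_t(v)$ is strictly increasing in $t$ for each $v$. So is $\psi_\lambda(t)$.
\end{proof}

\subsubsection{Relationship of the majorant function with the iterates}
We now prove the first half of Theorem~\ref{th:sets}. The idea is to follow a single matrix entry of $F'$ along the segment $[x_*,x]$, and to complete its density to a complex number of modulus one.

\begin{lemma}\label{lem:upper}
Let $t$ and $w$ be as in Theorem~\ref{th:sets}. Then $F'(x)$ is injective with closed image and $w\in P_t$. If the system is square, then $w\in N_t$.
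\end{lemma}
\begin{proof}
After a translation and a multiplication of $F$ by $\beta$, we may assume that $x_*=0$ and $\beta=1$. Write $x=te$, $T(s):=F'(se)$, $A:=T(0)$, $J:=T(t)$ and $y:=G_F(x)$. By \eqref{eq:maj}, $\|T(s')-T(s)\|\leq|\omega(s')-\omega(s)|$. Since $\|Ah\|\geq\|h\|$, we have $\|Jh\|\geq(1-\omega(t))\|h\|$ for all $h$. So $J$ is injective with closed image, and
\begin{equation}\label{eq:E}
y=J^\dagger E,\qquad E:=Jx-F(x)=tT(t)e-\int_0^tT(s)e\,ds.
\end{equation}
All the integrals below are over $[0,t]$.

Suppose first that $A$ is invertible. Then so is $J$, and $Jy=E$. Let $b_y$ and $b_e$ be the densities of $T(\cdot)y$ and $T(\cdot)e$ given by Lemma~\ref{lem:RN}. Outside one null set, $\|b_y-rb_e\|\leq\|y-re\|$ for all rational $r$, hence for all real $r$. The equation $Jy=E$ reads $Ay=-\int(b_y(s)-s\,b_e(s))\,d\omega(s)$. Therefore
$$
|w|=\|y\|\leq\|Ay\|\leq\int\|y-se\|\,d\omega(s)=\int|w-s|\,d\omega(s),
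$$
that is, $w\in N_t$.

In the general case we may assume that $y\neq0$. Write $y=\tau u$ and $Ju=j\eta$, where $u$ and $\eta$ are unit vectors and $\tau,j>0$. Let $\theta\in[0,\pi]$ be the angle between $e$ and $u$, so that $w=\tau e^{i\theta}$. Let $b_1$ and $b_2$ be the densities of $T(\cdot)u$ and $T(\cdot)^*\eta$. Both have norm at most $1$. Almost everywhere,
$$
c:=\langle b_1,\eta\rangle=\langle u,b_2\rangle,
$$
because both sides are densities of $\langle T(\cdot)u,\eta\rangle$. With $d:=\sqrt{1-c^2}$, we have $\|b_1-c\eta\|\leq d$ and $\|b_2-cu\|\leq d$.

The vector $Jy-E$ is orthogonal to $\eta$. So \eqref{eq:E} and Lemma~\ref{lem:RN} give
\begin{equation}\label{eq:tauj}
\tau j=\langle E,\eta\rangle=\int s\,\langle e,b_2\rangle\,d\omega\leq\int s\,(c\cos\theta+d\sin\theta)\,d\omega.
\end{equation}
Put $I_c:=\int c\,d\omega$ and $I_d:=\int d\,d\omega$. Splitting $Au=j\eta-\int b_1\,d\omega$ into its components along $\eta$ and orthogonal to $\eta$, we obtain
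$$
1\leq\|Au\|^2\leq(j-I_c)^2+I_d^2.
$$
Since $|I_c+iI_d|\leq\omega(t)<1$, the number $\ell:=\sqrt{1-I_d^2}$ exceeds $|I_c|$. We have $|j-I_c|\geq\ell$ and $j>0>I_c-\ell$. Hence
\begin{equation}\label{eq:j}
j\geq j_0:=I_c+\ell>0.
\end{equation}
Now define
$$
z:=\frac1{j_0}\int s\,(c+id)\,d\omega.
$$
Then $\int(s-z)(c+id)\,d\omega=z(j_0-I_c-iI_d)=z(\ell-iI_d)$. Both $c+id$ and $\ell-iI_d$ have modulus one, so $z\in N_t$. By \eqref{eq:tauj} and \eqref{eq:j}, $\re(ze^{-i\theta})\geq\tau j/j_0\geq\tau$. This says that $w\in D(z)$.
\end{proof}

\subsubsection{Extremal systems and the optimal ball of convergence}
In this part {\bf h3} is assumed, except where stated otherwise, and $t\in(0,\nu)$ is fixed. Call $g:(0,\infty)\to\C$ {\it admissible} if it is $C^\infty$, has compact support in $(0,t)$, and satisfies $|g|\leq(1-\delta)L$ there for some $\delta\in(0,1)$. For such $g$ put
$$
m(s):=\int_0^sg,\qquad M(s):=\int_0^sm,\qquad z_g:=\frac{tm(t)-M(t)}{1+m(t)}.
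$$
Note that $|m(t)|<1$, and that $z_g$ is the only solution $z$ of
\begin{equation}\label{eq:zg}
\int_0^t(s-z)g(s)\,ds=z.
\end{equation}

\begin{lemma}\label{lem:dense}
Every measurable $g_0$ with $|g_0|\leq L$ is a limit in $L^1(0,t)$ of admissible functions, which can be taken nonnegative if $g_0\geq0$. Every $z\in N_t$ is a limit of points $z_g$.
\end{lemma}
\begin{proof}
Cut off $sg_0(s)$ to a compact subinterval of $(0,t)$, and convolve it with a mollifier supported in a short interval $[0,\epsilon]$. The result at $s$ is an average of values taken to the left of $s$. By {\bf h3}, its modulus is at most $sL(s)$. Multiplying by $(1-\delta)/s$, we obtain the required approximations. For $z\in N_t$, the function
$$
g_0(s):=\frac{z}{\int_0^t|r-z|L(r)\,dr}\cdot\frac{|s-z|}{s-z}\,L(s)
$$
satisfies $|g_0|\leq L$ and \eqref{eq:zg}. Since $|\int_0^tg_0|<1$, we have $z_g\to z$ as $g\to g_0$.
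\end{proof}

The third equation enters in the next lemma. By tilting the image of $F'(0)$ in $\R^3$, we move the iterate around the circle $\partial D(z_g)$.

\begin{lemma}\label{lem:tilt}
Let $g$ be admissible and $w\in\partial D(z_g)$. There is a real-linear isometry $A:\C\to\C\times\R$ such that $G_F(t)=w$ whenever
\begin{equation}\label{eq:jet}
F(t)=At+(M(t),0),\qquad F'(t)h=Ah+(m(t)h,0),\quad h\in\C.
\end{equation}
\end{lemma}
\begin{proof}
Write $m$ for $m(t)$. Since $w\in\partial D(z_g)$, there are real numbers $\tau,\tau'$ and a complex number $u$ with $|u|=1$, $w=\tau u$ and $z_g=(\tau+i\tau')u$. Let
$$
\alpha:=-\frac{\re m+|m|^2}{1+\re m},\qquad\text{so that}\qquad1+\alpha=\frac{1-|m|^2}{1+\re m}>0,\quad1-\alpha=\frac{|1+m|^2}{1+\re m}>0.
$$
Define the isometry $A$ by $Au:=(u,0)$ and $A(iu):=(\alpha iu,\sqrt{1-\alpha^2})$. With $J:=F'(t)$ and $E:=Jt-F(t)=((1+m)z_g,0)$, we have
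$$
Ju=((1+m)u,0),\qquad J(iu)=\big((\alpha+m)iu,\sqrt{1-\alpha^2}\big),\qquad E-Jw=\tau'((1+m)iu,0).
$$
The last vector is orthogonal to $Ju$. Its inner product with $J(iu)$ is $\tau'\re[(1+m)(\alpha+\bar m)]$, which vanishes by the choice of $\alpha$. As $|m|<1$, $J$ is injective. Hence $G_F(t)=J^\dagger E=w$.
\end{proof}

It remains to extend the data \eqref{eq:jet} to a model. We take $F=A+\Phi$, where $A$ is an isometry and $\Phi$ is smooth and vanishes near $0$. In polar coordinates, $\Phi'(se^{i\theta})$ sends $e^{i\theta}$ to $\partial_s\Phi$ and $ie^{i\theta}$ to $s^{-1}\partial_\theta\Phi$. Integrating along rays, we see that $F$ is a model if the operator norm of the following matrix with two columns satisfies
\begin{equation}\label{eq:polar}
\big\|\big[\,\partial_s^2\Phi,\ \ \partial_s(s^{-1}\partial_\theta\Phi)\,\big]\big\|\leq L(s),\qquad0<s<R.
\end{equation}
We prescribe the angular derivative by means of a small and fast oscillation, a device that goes back to Nash \cite{N54}.

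\begin{lemma}\label{lem:lower}
The second half of Theorem~\ref{th:sets} holds.
\end{lemma}
\begin{proof}
For an admissible $g$ and a positive integer $n$, let
$$
\Phi(se^{i\theta}):=M(s)+\frac in\sin(n\theta)\,s\,m(s).
$$
The columns in \eqref{eq:polar} are $g+\frac in\sin(n\theta)(2g+sg')$ and $i\cos(n\theta)g$. The vectors $g$ and $ig$ are orthogonal, so the norm is at most $|g|+|2g+sg'|/n$. By {\bf h3}, $L$ is bounded away from $0$ on the support of $g$. Hence \eqref{eq:polar} holds for large $n$. Moreover, $\Phi(t)=M(t)$ and $\Phi'(t)h=m(t)h$.

It follows that $F(x)=x+\Phi(x)$ is a model with $G_F(t)=z_g$. Likewise, for $w\in\partial D(z_g)$ and $A$ as in Lemma~\ref{lem:tilt}, $F(x)=Ax+(\Phi(x),0)$ is a model with $G_F(t)=w$. Since $N_t$ is star-shaped, $P_t$ is the union of the circles $\partial D(z)$, $z\in N_t$. So, by Lemma~\ref{lem:dense}, the iterates of the two kinds of models approximate every point of $N_t$ and of $P_t$, respectively. They lie in these sets by Lemma~\ref{lem:upper}, because both sets are symmetric about the real axis.
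\end{proof}

\begin{lemma}\label{lem:opt}
Items ii) and iv) of Theorem~\ref{th:main} hold.
\end{lemma}
\begin{proof}
The first statements of ii) and iv) do not use {\bf h3}. As in \cite{F11,G13}, the odd extension of $f$ to $(-R,R)$ satisfies \eqref{eq:maj}. If $\lambda>0$, then $\bar\rho_\lambda<\nu$, and \eqref{eq:rhobar} gives $\bar\rho_\lambda-\lambda f(\bar\rho_\lambda)/f'(\bar\rho_\lambda)=-\bar\rho_\lambda$. So the iterates alternate between $\pm\bar\rho_\lambda$. Next, in the notation of Theorem~\ref{th:sets},
$$
\langle S_F(x),x-x_*\rangle=t(\re w-t).
$$
For $t<\rho_0$ this is negative, by Lemma~\ref{lem:upper} and Propositions~\ref{pr:pedal} and~\ref{pr:inside}.

Now assume {\bf h3}, and let $\lambda\in[0,1]$ and $t\in(\rho_\lambda,\nu)$. Proposition~\ref{pr:radii} gives $\psi_\lambda(t)>1$, so $\Lambda(z)>0$ for some $z\in N_t$. By Proposition~\ref{pr:pedal} and Lemma~\ref{lem:lower}, there is a model $F:\R^2\to\R^3$ with $\re G_F(t)>t$ if $\lambda=0$, and with $|t+\lambda S_F(t)|>t$ if $\lambda>0$. In the second case, by continuity, $|x_0+\lambda S_F(x_0)|>t$ for real $x_0<t$ close to $t$.
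\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
We construct a model that commutes with a finite group of rotations.

{\it Choice of the step.} The set $V:=\{z:|z|<|\int_0^t(s-z)L(s)\,ds|\}$ is open. Since $\hat\psi_\lambda(t)>1$, it contains a point $z_0=t/v_\lambda(\theta)$, and $\Lambda(z_0)=0$. By Proposition~\ref{pr:pedal}, some $w_0\in\partial D(z_0)$ satisfies $|(1-\lambda)t+\lambda w_0|=t$. In particular, $w_0\neq0$. Choose $w$ so close to $w_0$ that $z:=z_0w/w_0\in V$, and such that
$$
(1-\lambda)t+\lambda w=te^{i\vartheta},\qquad\vartheta\in(2\pi/n)\mathbb Z,
$$
for some positive integer $n$. Then $w\in\partial D(z)$. By Lemma~\ref{lem:dense}, there is an admissible $g\geq0$ for which $b:=z/\int_0^t(s-z)g(s)\,ds$ has modulus less than $1$. The function $bg$ is admissible, and $z_{bg}=z$ by \eqref{eq:zg}. Let $A$ be the isometry that Lemma~\ref{lem:tilt} associates with $bg$ and $w$. Below, $m$, $M$ and $\delta$ refer to $g$.

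{\it The model.} Let $Q_\theta$ be the rotation of $\R^3$ that satisfies $Q_\theta Ax=A(e^{i\theta}x)$ and fixes the normal to the image of $A$. Then $Q_\theta=\exp(\theta W)$, where $W$ is skew-symmetric and $\|W\|=1$. Given $\epsilon>0$, choose a smooth $2\pi/n$-periodic function $\chi$ with
$$
\chi(0)=0,\qquad\chi'(0)=1,\qquad|\chi|\leq\epsilon,\qquad-\epsilon\leq\chi'\leq1.
$$
Put $u_1:=(b,0)$, $u_2:=(ib,0)$ and $F:=A+\Phi$, where
$$
\Phi(se^{i\theta}):=Q_\theta\big[M(s)u_1+\chi(\theta)\big(s\,m(s)u_2-M(s)Wu_1\big)\big].
$$
Let $l(s):=(M(s)/s)'=s^{-2}\int_0^srg(r)\,dr$. By {\bf h3}, $0\leq l\leq(1-\delta)L$ on $(0,R)$. Apart from the factor $Q_\theta$, the columns in \eqref{eq:polar} are
$$
gu_1+\chi\big((2g+sg')u_2-gWu_1\big),\qquad\chi'gu_2+(1-\chi')\,lWu_1+\chi W(gu_2-lWu_1).
$$
The terms with the factor $\chi$ have total norm at most $C\epsilon L$, with $C$ independent of $\epsilon$. What remains of the two columns is a pair of orthogonal vectors, since $u_2$ and $Wu_1$ are orthogonal to $u_1$. Each of these vectors has norm at most $(1+2\epsilon)(1-\delta)L$. So \eqref{eq:polar} holds for small $\epsilon$, and $F$ is a model.

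{\it The orbit.} At $x=t$ we have $\Phi=M(t)u_1$, $\partial_s\Phi=m(t)u_1$ and $s^{-1}\partial_\theta\Phi=m(t)u_2$. This is \eqref{eq:jet} for $bg$, so $G_F(t)=w$. The identity $F(e^{i\vartheta}x)=Q_\vartheta F(x)$ implies $G_F(e^{i\vartheta}x)=e^{i\vartheta}G_F(x)$. Hence $x_0=t$ gives $x_k=te^{ik\vartheta}$ for all $k$.

{\it The last two assertions.} We have $\hat\psi_\lambda(t)=\omega(t)\max_ck_\sigma(c)$, where $\sigma:=\int_0^ts\,df'(s)/(t\omega(t))\in(0,1)$. Also $\omega(t)k_\sigma(-1)=\bar\psi_\lambda(t)$. For $0\leq\lambda\leq1/2$, \eqref{eq:der} shows that $\hat\psi_\lambda(\bar\rho_\lambda)>1$. By continuity, $\hat\psi_\lambda(t)>1$ for some $t<\bar\rho_\lambda$. Take such a $t<\nu$ for $\lambda=0$. The convex function $v\mapsto\omega(t)|1-\sigma v|$ has the property \eqref{eq:ray}, and $|v_\lambda(\theta)|\geq|v_0(\theta)|$. Therefore $\hat\psi_\lambda(t)>1$ for every $\lambda\in(0,1]$.
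\end{proof}

\subsection{Damped Gauss-Newton sequence}\label{sec:seq}
We write $t_k:=\|x_k-x_*\|$.

\begin{corollary}\label{cor:conv}
Item i) of Theorem~\ref{th:main} holds.
\end{corollary}
\begin{proof}
Let $0<r_1\leq r_2<\rho_\lambda$. The set $\{(t,w):r_1\leq t\leq r_2,\ w\in P_t\}$ is compact, by \eqref{eq:size} and the continuity of the inequalities that define $N_t$ and $D(z)$. By Propositions~\ref{pr:pedal} and~\ref{pr:inside}, the function $t-|(1-\lambda)t+\lambda w|$ has a positive minimum $\delta$ on this set. So \eqref{eq:zeta} and Lemma~\ref{lem:upper} give
\begin{equation}\label{eq:dec}
\|x+\lambda S_F(x)-x_*\|\leq\|x-x_*\|-\delta,\qquad x\in B(x_*,\kappa),\quad r_1\leq\|x-x_*\|\leq r_2.
\end{equation}
The point $x_{k+1}$ is a convex combination of $x_k$ and $x_k+\lambda S_F(x_k)$. Hence
\begin{equation}\label{eq:dec2}
t_{k+1}\leq t_k-\delta\lambda_k/\lambda
\end{equation}
whenever $x_k$ is as in \eqref{eq:dec}. By induction, the sequence is well defined, and $t_k$ decreases strictly as long as it is positive. If its limit were positive, we could take it as $r_1$, with $r_2=t_0$. Then \eqref{eq:dec2} would contradict $\sum_k\lambda_k=\infty$.

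If the system is square or $\dim\X=1$, then $w\in N_t\cup(P_t\cap\R)$. The same argument, with Proposition~\ref{pr:inside}~ii), applies up to $\bar\rho_\lambda$.
\end{proof}

Theorem~\ref{th:sets} is the content of Lemmas~\ref{lem:upper} and~\ref{lem:lower}. Theorem~\ref{th:main} follows from Proposition~\ref{pr:radii}, Lemma~\ref{lem:opt} and Corollary~\ref{cor:conv}. The larger ball does not have to be paid for with a linear rate.

\begin{corollary}\label{cor:clip}
Let $0<r<\rho_0$. There is $\Delta_0>0$, depending only on $f$ and $r$, with the following property. If $0<\Delta\leq\Delta_0$, $x_0\in B(x_*,\min\{\kappa,r\})$ and
$$
\lambda_k:=\Delta/\max\{\Delta,\|S_F(x_k)\|\},
$$
then $\|x_k-x_*\|$ decreases to $0$. For all large $k$ we have $\lambda_k=1$ and $t_{k+1}\leq f(t_k)/f'(t_k)-t_k$, so the convergence is superlinear.
\end{corollary}
\begin{proof}
We may assume that $r>\rho_1/2$. Choose $\lambda>0$ with $r<\rho_\lambda$, and let $\Delta_0$ be the number $\delta$ in \eqref{eq:dec} for $r_1=\rho_1/2$ and $r_2=r$. By \eqref{eq:size}, $\|S_F\|\leq r/|f'(r)|$ on the given ball. So the step sizes are bounded away from $0$ there. While $t_k\geq\rho_1/2$, \eqref{eq:dec} gives $\lambda\|S_F(x_k)\|\geq\delta\geq\Delta$. Hence $\lambda_k\leq\lambda$, and \eqref{eq:dec2} holds. After finitely many steps, therefore, $t_k<\rho_1/2$. From then on Corollary~\ref{cor:conv} applies with $\lambda=1$. Finally $S_F(x_k)\to0$, so that $\lambda_k=1$ for large $k$, and the rate is given by \eqref{eq:size}.
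\end{proof}

\section{Special cases}\label{sec:special}
We now evaluate the radii for the usual majorant functions, and examine the role of {\bf h3}.

\subsection{Convergence results under H\"older-like and Smale conditions}

\begin{theorem}\label{th:holder}
Let $F$, $x_*$, $\beta$ and $\kappa$ be as in Section~\ref{sec:main}, with $R=\infty$. Suppose that, for some $K>0$ and $0<p\leq1$,
$$
\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\leq K(1-\tau^p)\|x-x_*\|^p,\qquad x\in B(x_*,\kappa),\quad\tau\in[0,1].
$$
Then all the statements of Theorem~\ref{th:main} hold, with $K\nu^p=1$ and
$$
K\bar\rho_\lambda^{\,p}=\frac{(2-\lambda)(p+1)}{2p+2-\lambda},\qquad K\rho_\lambda^{\,p}=\Big[\max_\theta\int_0^1p\,\sigma^{p-1}|1-\sigma v_\lambda(\theta)|\,d\sigma\Big]^{-1}.
$$
Suppose now that $p=1$. For $\lambda>0$, we have $\rho_\lambda=\bar\rho_\lambda$ if and only if $4\ln(1+a)\leq a(3+a)$, where $a=\lambda/(2-\lambda)$; this means $\lambda\geq\lambda_c\approx0.555$. For $0<\lambda\leq1/2$, periodic orbits as in Theorem~\ref{th:cycle} exist for all $t\in(\hat\rho_\lambda,1/K)$, where
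$$
K\hat\rho_\lambda:=\Big[1+\frac1{(1-\lambda)(7-3\lambda)}\Big]^{-1/2}.
$$
Moreover,
$$
0.9330<(2+\sqrt3)/4\leq K\rho_0\leq\sqrt{7/8}<0.9355.
$$
\end{theorem}
\begin{proof}
The function $f(t)=Kt^{p+1}/(p+1)-t$ satisfies \eqref{eq:maj} and {\bf h1}--{\bf h3}. The formulas for the radii follow from \eqref{eq:rhobar} and the definition of $\psi_\lambda$.

Let $p=1$. By \eqref{eq:der}, the criterion \eqref{eq:crit} does not depend on $t$ and reads $(1-\lambda)/2\leq\lambda(a-\ln(1+a))/a^2$. With $\lambda=2a/(1+a)$, this becomes $a(3+a)-4\ln(1+a)\geq0$. The left side is convex in $a$ and vanishes at $0$ with slope $-1$. So it has exactly one positive root, $a\approx0.3845$.

Next, $\hat\psi_\lambda(t)=Kt\max_ck_{1/2}(c)$. For $\lambda<1$, in terms of $q\in[a,1]$,
$$
k_{1/2}^2=1+\frac q{1-\lambda}-\frac{(7-3\lambda)q^2}{4(1-\lambda)}.
$$
This is largest at $q=2/(7-3\lambda)$, which lies in $[a,1]$ for $0\leq\lambda\leq1/2$. Hence $\hat\psi_\lambda(t)=t/\hat\rho_\lambda$ for these $\lambda$. Since $\psi_0\geq\hat\psi_0$, we get $K\rho_0\leq\sqrt{7/8}$. Finally, \eqref{eq:k0} gives $\psi_0(t)\leq Kt\int_0^12(4-\sigma)^{-1/2}d\sigma=4(2-\sqrt3)Kt$, which is the lower bound.
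\end{proof}

\begin{example}
For $p=1$ the radii are as follows, to four decimals. The last three values of $K\rho_\lambda$ come from numerical quadrature and are not used in any proof.
$$
\begin{array}{l|ccccc}
\lambda&1&3/4&1/2&1/4&0\\\hline
K\bar\rho_\lambda\ \text{(square)}&0.6667&0.7692&0.8571&0.9333&1\\
K\rho_\lambda\ \text{(overdetermined)}&0.6667&0.7692&0.8558&0.9060&0.9333\\
K\hat\rho_\lambda\ \text{(periodic orbits)}&&&0.8563&0.9078&0.9354
\end{array}
$$
\end{example}

For analytic functions, the radius given in \cite{G13} is $(5-\sqrt{17})/(4\gamma)\approx0.219/\gamma$. The rule of Corollary~\ref{cor:clip} raises it to $(2-\sqrt3)/\gamma\approx0.268/\gamma$ and keeps the quadratic rate. We do not claim that this value is optimal.

\begin{theorem}
Let $F$ be analytic, with $F(x_*)=0$ and $F'(x_*)$ injective with closed image. Suppose that $\beta\|F^{(n)}(x_*)\|/n!\leq\gamma^{n-1}$ for all $n\geq2$, where $\gamma>0$, and let $R=1/\gamma$. Then, for all sufficiently small $\Delta>0$, the method of Corollary~\ref{cor:clip} converges quadratically to $x_*$ from every $x_0\in B(x_*,\min\{\kappa,(2-\sqrt3)/\gamma\})$.
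\end{theorem}
\begin{proof}
Estimating the Taylor series of $F'$ term by term, we obtain \eqref{eq:maj} with $f(t)=t/(1-\gamma t)-2t$. This function satisfies {\bf h1} and {\bf h2}, and $f'((2-\sqrt3)/\gamma)=\sqrt3/2-1$. By Theorem~\ref{th:main}~iii), $(2-\sqrt3)/\gamma<\rho_0$. So Corollary~\ref{cor:clip} applies, and $f(t)/f'(t)-t=O(t^2)$.
\end{proof}

\subsection{Majorant functions with singular derivative}
It is observed in \cite{F11,G13} that \eqref{eq:maj} is more general than the condition of \cite{W00}, because $f'$ may be a singular function. With two or more unknowns, such majorant functions are very restrictive.

\begin{proposition}\label{pr:sing}
Suppose that \eqref{eq:maj} holds, $\dim\X\geq2$ and $f''=0$ almost everywhere. Then there is a function $\Gamma:[0,\kappa)\to\Y$ such that
$$
F(x)=F'(x_*)(x-x_*)+\Gamma(\|x-x_*\|),\qquad x\in B(x_*,\kappa).
$$
\end{proposition}
\begin{proof}
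Let $x_*=0$. Join two unit vectors $e_0$ and $e_1$ by a smooth arc $e(\cdot)$ on the unit sphere, of length at most $\pi$. The function
$$
\varphi(s):=\frac{F(se_1)-F(se_0)}{s}=\int_0^1F'(se(r))\,e'(r)\,dr
$$
is continuously differentiable on $(0,\kappa)$, by the first expression. By the second, $\beta\|\varphi(s')-\varphi(s)\|\leq\pi|f'(s')-f'(s)|$. So $\varphi'=0$ almost everywhere, hence everywhere. Letting $s\to0$, we find $\varphi\equiv F'(0)(e_1-e_0)$. Thus $F(se)-sF'(0)e$ does not depend on the unit vector $e$.
\end{proof}

\begin{remark}
For such $f$ we have $b_y=\langle y,e\rangle b_e$ in the proof of Lemma~\ref{lem:upper}. Hence the Newton iterates satisfy $|w|\leq\int_0^t|\re w-s|\,df'(s)$. This closed condition excludes the nonreal boundary points of $N_t$. So {\bf h3} cannot simply be dropped from the second half of Theorem~\ref{th:sets}.
\end{remark}

\section{Final remarks}\label{sec:final}
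Under {\bf h3}, $\rho_\lambda$ is the largest radius for which the majorant condition on a ball guarantees convergence from every point of that ball. One may instead require \eqref{eq:maj} on the whole of $B(x_*,R)$, and allow the iterates to leave the initial ball before they converge. The optimal radius for that problem is again $\rho_\lambda$ whenever $\rho_\lambda=\bar\rho_\lambda$. For the remaining step sizes we have not determined it: Theorem~\ref{th:main} bounds it from below and Theorem~\ref{th:cycle} from above. In the Lipschitz case the two bounds differ by less than $0.3\%$ in the limit $\lambda\to0$. Closing this gap would require a description of consecutive iterates, since the values of $F$ on nearby rays cannot be chosen independently.

\begin{thebibliography}{99}

\bibitem{DS} J.-P. Dedieu and M. Shub. Newton's method for overdetermined systems of equations. {\em Math. Comp.}, 69(231):1099--1115, 2000.

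\bibitem{DU} J. Diestel and J. J. Uhl, Jr. {\em Vector Measures}. Mathematical Surveys 15, Amer. Math. Soc., Providence, 1977.

\bibitem{F11} O. P. Ferreira. Local convergence of Newton's method under majorant condition. {\em J. Comput. Appl. Math.}, 235(5):1515--1522, 2011.

\bibitem{FGO11} O. P. Ferreira, M. L. N. Gon\c calves, and P. R. Oliveira. Local convergence analysis of the Gauss-Newton method under a majorant condition. {\em J. Complexity}, 27(1):111--125, 2011.

\bibitem{FGO12} O. P. Ferreira, M. L. N. Gon\c calves, and P. R. Oliveira. Local convergence analysis of inexact Gauss-Newton like methods under majorant condition. {\em J. Comput. Appl. Math.}, 236(9):2487--2498, 2012.

\bibitem{G13} M. L. N. Gon\c calves. Local convergence of the Gauss-Newton method for injective-overdetermined systems of equations under a majorant condition. {\em Comput. Math. Appl.}, 66(4):490--499, 2013. arXiv:1201.1265.

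\bibitem{Ginex} M. L. N. Gon\c calves. Local convergence of inexact Gauss-Newton like methods for injective-overdetermined systems of equations under a majorant condition. arXiv:1306.6937, 2013.

\bibitem{H20} R. Hildebrand. Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650, 2020.

\bibitem{LZJ} C. Li, W. H. Zhang, and X. Q. Jin. Convergence and uniqueness properties of Gauss-Newton's method. {\em Comput. Math. Appl.}, 47(6-7):1057--1067, 2004.

\bibitem{MMR} E. Milman, V. Milman, and L. Rotem. Reciprocals and flowers in convexity. arXiv:1812.08709, 2018.

\bibitem{N54} J. Nash. $C^1$ isometric imbeddings. {\em Ann. of Math. (2)}, 60:383--396, 1954.

\bibitem{O97} M. Obradovi\'c. Simple sufficient conditions for univalence. {\em Mat. Vesnik}, 49:241--244, 1997.

\bibitem{PT} B. Polyak and A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. arXiv:1703.07810, 2017.

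\bibitem{RBHG} A. Rubbens, N. Bousselmi, J. M. Hendrickx, and F. Glineur. Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764, 2025.

\bibitem{TW} J. F. Traub and H. Wo\'zniakowski. Convergence and complexity of Newton iteration for operator equations. {\em J. Assoc. Comput. Mach.}, 26(2):250--258, 1979.

\bibitem{W00} X. Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. {\em IMA J. Numer. Anal.}, 20(1):123--134, 2000.

\bibitem{YG} N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

\end{thebibliography}
\end{document}
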